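\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\etam}{\eta^{\mathrm m}}
\newcommand{\etad}{\eta^{\mathrm d}}
\newcommand{\ebf}{e^{\mathrm{bf}}}
\newcommand{\eff}{e^{\mathrm{ff}}}
\newcommand{\TR}{\Theta_{\mathcal R}}
\newcommand{\TU}{\Theta_{\mathcal U}}
\newcommand{\TC}{\Theta_{\mathcal C}}
\newcommand{\TD}{\Theta_{\mathcal D}}

\begin{document}

\title[Cycling and Safeguard Bounds]{Cycling and Safeguard Bounds for the
Adaptive Optimization of District Heating Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The adaptive method of Dänschel, Mehrmann, Roland, and Schmidt for stationary
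district heating networks alternates $\mu$ refinement steps with one step that
simplifies pipe models and coarsens grids. We study how large the
safeguard~$\mu$ must be for $N$ pipes if the discrete energies are kept in the
validity range of the state equation. For $N\ge7$, arbitrary fixed marking
parameters, and tolerances below $0.07/N$~GJ/m$^3$, we construct a network with
one loop and an initialization for which the method cycles whenever
$\mu\le N-6$, whichever feasible points the solver returns. The data are
polynomially bounded in the inverse tolerance. The example shows that the
published termination conditions are not sufficient. Conversely, suppose that
the subproblems are feasible and that the stopping tolerance exceeds the
switching tolerance. Then $\mu\ge2N+2$ guarantees termination, and $\mu\ge N+2$
does so if heat loss is at least twice the friction heating in every pipe. For
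such networks and tolerances, the threshold is thus $N+O(1)$. Without the range
restriction, there are local solutions for which no safeguard suffices.
\end{abstract}

\keywords{District heating networks, Adaptive methods, Finite termination,
Lower bounds}
\subjclass[2010]{90C30, 90C35, 65L70}

\maketitle

\section{Introduction}

District heating networks can take up heat from many sources and are therefore
an important part of a low-carbon energy supply. Their operation leads to large
nonconvex optimization problems, in which hydraulics and heat transport are
coupled. One way to keep these problems manageable is to describe a pipe
accurately only while an error estimator asks for it. An algorithm of this type
also has to give up accuracy from time to time, and it then has to be protected
against undoing its own progress.

Local optimization methods for district heating are studied in~\cite{KMS} and
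global ones in~\cite{PRSU}. Adaptive control of models and grids was developed
for gas networks, both for simulation~\cite{DDSLM} and for
optimization~\cite{MSS}. Dänschel, Mehrmann, Roland, and Schmidt~\cite{DMRS}
carried the latter method over to district heating and solved previously
intractable instances; see also the survey~\cite{M}. Their algorithm performs
$\mu$ steps of model up-switching and grid refinement, followed by one step of
down-switching and coarsening. Theorem~1 of~\cite{DMRS} states finite
termination on a network with $N$ pipes if, besides some regularity
assumptions, the marking parameters satisfy
\begin{equation}\label{eq:published}
  \tfrac14\TR\,\mu>\TC
  \qquad\text{and}\qquad
  \TU\,\mu>\tau\,\TD\,N .
\end{equation}
For the larger test network of~\cite{DMRS}, the second inequality asks for
$\mu>405$, whereas the computations succeed with $\mu=4$. This suggests that the
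dependence on~$N$ could be removed. We are not aware of a published lower bound.

Two other lines of work are related. Diening and Kreuzer~\cite{DK} show by an
abstract example that the parameter restriction for optimal rates under
Dörfler's marking~\cite{D} cannot be dropped. Moreover, down-switching resembles
the deletion of constraints in cutting-plane methods, which is known to require
care~\cite{EZ,T}. In our setting, neither the estimators nor the constraints can
be prescribed freely. They have to come from the physics of a network.

Our contribution is to determine the worst-case safeguard up to an additive
constant for networks in which heat loss is at least twice the friction heating.
We require the discrete energies to lie in the range in which the state equation
is valid. For $N\ge7$ and tolerances below $0.07/N$~GJ/m$^3$, we give a network
with one loop on which a suitably initialized run cycles for every $\mu\le N-6$
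(Theorem~\ref{thm:lower}). No choice of the marking parameters or of the solver
prevents this, and every iterate contains a pipe whose model error exceeds
17~K. For the tolerance used in~\cite{DMRS}, the result covers all
$7\le N<70\,000$. The mechanism is a moving stagnation point: every up-switching
step shifts the place where two opposite flows meet into the next pipe, which
still has the simplest model.

In particular, the conditions~\eqref{eq:published} are not sufficient. The proof
in~\cite{DMRS} treats the estimators of unmarked pipes as unchanged when the
problem is solved again, and this fails in our example. We give a termination
proof that does not compare consecutive solutions (Theorem~\ref{thm:upper}). It
needs feasible subproblems and a stopping tolerance that exceeds the switching
tolerance by an arbitrarily small amount. Under these assumptions, $\mu\ge N+2$
suffices for the above class of networks and $\mu\ge2N+2$ suffices in general.

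The paper is organized as follows. Section~\ref{sec:model} recalls the model.
Section~\ref{sec:alg} contains the error measures, two-sided bounds for them,
and the algorithm. The cycling example is built in Section~\ref{sec:lower}. In
Section~\ref{sec:upper}, we prove termination and show that the range
restriction is needed for it. Section~\ref{sec:conclusion} lists open questions.

\section{Modeling}\label{sec:model}

We use the model of~\cite{DMRS}, written in volume flows. Energy densities and
pressures are measured in GJ/m$^3$.

\subsection{Pipes}

With the state equation of~\cite{DMRS} and the soil temperature of 278~K used
there, water of energy density~$e$ is warmer than the soil by
\[
  f(e)=59.2453\,e^2+220.536\,e-3.06271
\]
kelvin. The state equation is valid on $I=[0.2,0.5]$, where
\begin{equation}\label{eq:f}
  43\le f\le123,\qquad 244\le f'\le280,\qquad 0<f''\le119 .
\end{equation}
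Moreover, $f$ is increasing on $[-1,\infty)$ and $f(0)<0$.

A pipe with length~$L$, diameter~$D$, cross-section~$A$, friction
coefficient~$\lambda$, and heat transfer coefficient~$k_W$ has the
\emph{conductance} $k=\pi k_WDL$ and the \emph{resistance}
$r=\lambda\rho L/(2DA^2)$, where $\rho$ is the density of water. Every positive
pair $(k,r)$ is obtained from suitable $L$ and~$D$. The pressure drop along a
horizontal pipe with flow~$q$ is $rq|q|$. For $q\ne0$, we set
\[
  \kappa=k/|q|,\qquad F=rq^2,\qquad
  g_1=\kappa f-F,\qquad g_2=\kappa f,\qquad g_3=0 .
\]
Every pipe has a model level $\ell\in\{1,2,3\}$ and a grid with $n=2^\nu$
cells, $\nu\ge1$. Level~2 neglects the friction heating~$F$, and level~3 also
neglects the heat loss. If the grid values are numbered in flow direction, the
implicit midpoint rule reads
\begin{equation}\label{eq:scheme}
  e^l=e^{l-1}-\frac1n\,g_\ell\Bigl(\frac{e^{l-1}+e^l}{2}\Bigr),
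  \qquad l=1,\dots,n .
\end{equation}
All pipe flows have finite bounds, and $\bar q$ denotes the largest admissible
value of~$|q|$.

\begin{definition}
A pipe is called \emph{cooling} if $r\bar q^{\,3}\le kf(0.2)/2$.
\end{definition}

Thus, at all admissible flows and energies, a cooling pipe loses at least twice
as much heat as friction produces. The pipe in Figure~1 of~\cite{DMRS} is
cooling if its velocity is bounded by 1.7~m/s.

\subsection{Nodes, Depot, and Consumers}

At every node, mass is conserved, there is a single pressure, and the outgoing
water carries the flow-weighted mean of the incoming energy densities. A
consumer is an arc from the forward-flow part to the backward-flow part. If its
demand is~$P$, its flow is $d\ge0$, and its inlet energy is~$e$, then
\[
  d\,(e-\ebf)=P,\qquad e\ge\eff .
\]
It returns the water with the network-wide energy~$\ebf$ and cannot raise the
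pressure. The single depot has a fixed inlet pressure. It pumps the water and
heats it using waste and gas. The objective is a linear function of these three
powers, and flows, pressures, nodal temperatures, and powers may be bounded.

For given levels and grids, we denote the resulting problem by (NLP). Unless
stated otherwise, it includes the \emph{range constraint} that all grid values
lie in~$I$. In~\cite{DMRS}, only nodal temperatures are bounded. The range
constraint is inactive at all feasible points of our cycling example, and we
return to its role in Section~\ref{sec:range}. It excludes $q=0$ at levels~1
and~2, since the discrete energy equation would then force $f=0$ at the cell
midpoints. A similar observation is made in \cite[Remark~2]{PRSU}.

\section{Error Measures and Adaptive Algorithm}\label{sec:alg}

\subsection{Error Measures}

Consider a feasible point and a pipe with $q\ne0$. Let $E_\ell(n)$ be the outlet
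value that~\eqref{eq:scheme} produces from the pipe's flow and its inlet
value~$e^0$. As in the computations of~\cite{DMRS}, the reference grid consists
of the two ends of the pipe. The estimators then are
\[
  \etam(\ell)=|E_1(n)-E_\ell(n)|,\qquad \etad=|E_\ell(n)-E_\ell(n/2)| .
\]
We write $\etam_a$ and $\etad_a$ for their values at the current level of
pipe~$a$. At level~3, we have $\etad_a=0$. For a level-3 pipe without flow, any
nonnegative values with $\etam(1)=0$ may be used.

Since~\eqref{eq:scheme} is quadratic, we have to specify the root. For
$\ell\le2$, let $e^*>0$ be the zero of $g=g_\ell$ in $[-1,\infty)$. The cell
midpoint is the unique solution $x\ge-1$ of $x+g(x)/(2n)=e^{l-1}$, as it is in
every feasible point. It lies between $e^*$ and $e^{l-1}$, so that
$|e^l-e^*|\le|e^{l-1}-e^*|$. Consequently,
\begin{equation}\label{eq:invariant}
  e^l\ge-0.5\ \text{ for all } l,\qquad
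  e^l\le e^0\ \text{ for all $l$ if } g(e^0)\ge0 .
\end{equation}

\begin{lemma}\label{lem:pipe}
At a feasible point, the following holds for every pipe with $q\ne0$ and every
grid.
\begin{enumerate}
\item[(a)] $\etam(2)\le F$, \ $|\etam(3)-(e^0-E_2(n))|\le F$, and
$0\le e^0-E_2(n)\le123\kappa$.
\item[(b)] $\etad\le Kn^{-2}$, where $K$ depends only on the data of the pipe.
\item[(c)] If the pipe is cooling and has level $1$ or~$2$, then
\[
  \etam(2)\ge F/25,\qquad
  10^3\kappa^3n^{-2}\le\etad\le10^7\kappa^3n^{-2} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider two sequences in $[-0.5,\infty)$ with the same initial value. Let the
second one satisfy the midpoint rule for~$g$ with $p$ cells, and let the first
one satisfy it with defects~$\chi_l$ added to the right-hand side. By the mean
value theorem, their difference satisfies
\begin{equation}\label{eq:recursion}
  (1+\beta_l)\Delta_l=(1-\beta_l)\Delta_{l-1}+\chi_l,
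  \qquad \beta_l=g'(\zeta_l)/(2p)\ge0,
\end{equation}
where $\zeta_l$ lies between the two cell midpoints. Hence,
$|\Delta_p|\le\sum_l|\chi_l|$. If all $\chi_l\ge0$ and all $\beta_l\le0.9/p$,
Bernoulli's inequality also gives
\begin{equation}\label{eq:lowerstab}
  \Delta_p\ge\frac{(1-0.9/p)^p}{(1+0.9/p)^p}\sum_l\chi_l
  \ge\frac1{25}\sum_l\chi_l .
\end{equation}

The level-1 sequence satisfies the level-2 scheme with defects $F/n$. This gives
the first two claims in~(a). The third follows from~\eqref{eq:f}
and~\eqref{eq:invariant}.

For~(b), we may assume $\ell\le2$. Take two consecutive cells with midpoints
$x_1,x_2$ and energy drops $\xi_i=g(x_i)/n$. Let $\bar x$ be the mean of the two
outer grid values and let $\tilde x=(x_1+x_2)/2$. Then $x_1-\bar x=\xi_2/2$,
$x_2-\bar x=-\xi_1/2$, and $\xi_1-\xi_2=g'(\tilde x)(\xi_1+\xi_2)/(2n)$. As $g$
is quadratic, the outer values satisfy the scheme for $n/2$ cells with the
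defect
\begin{equation}\label{eq:defect}
  \chi=\frac{2g(\bar x)-g(x_1)-g(x_2)}{n}
  =\frac{g'(\bar x)g'(\tilde x)}{4n^2}(\xi_1+\xi_2)
   -\frac{g''}{8n}(\xi_1^2+\xi_2^2) .
\end{equation}
Summing~\eqref{eq:scheme} and using the range constraint yields
$43\kappa-F\le0.3$. Thus, $g$ and its derivatives are bounded on~$I$ in terms of
the pipe's data. So $|\chi|$ is at most a constant times $n^{-3}$, which
proves~(b).

For a cooling pipe, we have $g(e)\ge\kappa(21+244(e-0.2))$ on~$I$, and the grid
values decrease. Since a midpoint sum underestimates the integral of a convex
function, we obtain, with the cell midpoints~$x_l$,
\[
  \kappa\le\sum_{l=1}^n\frac{e^{l-1}-e^l}{21+244(x_l-0.2)}
  \le\int_0^{0.3}\frac{\mathrm dx}{21+244x}<\frac{1.8}{280} .
\]
By~\eqref{eq:invariant}, all sequences involved stay in $[-0.5,0.5]$, where
$g'\le1.8$. Hence, \eqref{eq:lowerstab} applies and gives $\etam(2)\ge F/25$.
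Finally, $21\kappa/n\le\xi_i\le123\kappa/n$, and \eqref{eq:f}
and~\eqref{eq:defect} show that $\chi$ lies between $10^4$ and $2\cdot10^4$
times $\kappa^2(\xi_1+\xi_2)/n^2$. Summing the defects completes the proof
of~(c).
\end{proof}

\subsection{Adaptive Algorithm}

The algorithm has a switching tolerance $\eps>0$, a stopping tolerance
$\bar\eps\ge\eps$, and parameters $\TR,\TU,\TC,\TD\in(0,1)$, $\tau\ge1$, and
$\mu\in\mathbb N$. In~\cite{DMRS}, one has $\bar\eps=\eps$.

Switching a pipe up moves it from level $\ell>1$ to $\ell-1$ if this lowers
$\etam$ by more than~$\eps$, and to level~1 otherwise. We call the resulting
decrease of~$\etam$ the \emph{gain}. The \emph{up-candidates} are the pipes with
a gain above~$\eps$. These are exactly the pipes with $\etam_a>\eps$. Switching
down moves a pipe to level $\min\{\ell+1,3\}$. We call the resulting increase
of~$\etam$ the \emph{increment}. The \emph{down-candidates} are the pipes with
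an increment below~$\tau\eps$. There are two kinds of steps.

\begin{itemize}
\item An \emph{inner step} switches up a smallest set~$\mathcal U$ of
up-candidates that carries at least the fraction~$\TU$ of their total gain. It
also doubles~$n$ on a smallest set~$\mathcal R$ of pipes that carries at least
the fraction~$\TR$ of $\sum_a\etad_a$.
\item An \emph{outer step} switches down a largest set~$\mathcal D$ of
down-candidates that carries at most the fraction~$\TD$ of their total
increment. It also halves~$n$, unless $n=2$, on a largest set~$\mathcal C$ of
pipes that carries at most the fraction~$\TC$ of $\sum_a\etad_a$.
\end{itemize}

Starting from given levels and grids, the algorithm repeats \emph{rounds} that
consist of $\mu$ inner steps and one outer step. It solves (NLP) at the
beginning and after every step, and it stops as soon as
\[
  \bar\eta:=\frac1N\sum_a\bigl(\etam_a+\etad_a\bigr)\le\bar\eps .
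\]

\section{A Network on Which the Algorithm Cycles}\label{sec:lower}

The idea is the following. A row of small consumers is supplied from both ends,
and the two flows meet in a nearly stagnant pipe. This is the only pipe with a
large model error. The total flow of the small consumers is prescribed, so the
depot has to raise its temperature whenever the heat loss of one more pipe
enters the model. Two large consumers react differently to this rise, which
moves the meeting point. We choose the data so that it moves by exactly one
pipe.

Throughout this section, $N\ge7$, $m=N-5$, and $0<\eps\le\bar\eps<0.07/N$. The
network depends on a parameter~$b>0$. We write $O(X)$ for a quantity whose
absolute value is at most $\eps^{-c}X$ for an absolute constant~$c$. Since
$\eps<0.01$ and $N<1/\eps$, this absorbs numerical constants and powers of~$N$.
All such bounds are independent of~$b$ and of the grids. We always assume that
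$b$ is at most a sufficiently high absolute power of~$\eps$.

\subsection{Construction}\label{sec:construction}

We set
\[
  \ebf=0.25,\quad s_0=0.4,\quad \theta=s_0-\ebf,\quad z_0=s_0-\frac\eps2,
  \quad \kappa_0=\int_{z_0}^{s_0}\frac{\mathrm de}{f(e)} .
\]
For $s\in[0.35,0.5]$, let $Z(s)\in(\ebf,s)$ be the solution~$z$ of
\begin{equation}\label{eq:Z}
  \int_z^s\frac{\mathrm de}{f(e)}-\kappa_0\frac{z-\ebf}{z_0-\ebf}=0,
\end{equation}
and define
\[
  G(s)=\frac{z_0-\ebf}{Z(s)-\ebf}-\frac{\theta}{s-\ebf} .
\]
This function compares the flow of a consumer behind a lossy pipe with that of a
consumer behind a lossless one. The $z$-derivative of the left-hand side
of~\eqref{eq:Z} is at most $-1/123$, and $s-Z(s)<0.02$. Thus, the first three
derivatives of $Z$ and~$G$ are bounded by absolute constants. We have
$Z(s_0)=z_0$ and $G(s_0)=0$, and implicit differentiation gives
\[
  G_1:=G'(s_0)=\frac1\theta-\frac1{\tilde\theta},\qquad
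  \tilde\theta=\frac{f(s_0)}{f(z_0)}(z_0-\ebf)+f(s_0)\kappa_0 .
\]
From $f(s_0)/f(z_0)\ge1+\eps$ and $f(s_0)\kappa_0\ge\eps/2$, we get
$\tilde\theta\ge\theta+0.14\eps$ and, hence, $\eps\le G_1\le7$. We set
\[
  G_2=G''(s_0),\qquad \Lambda=\frac{2m}{bG_1} .
\]

The forward-flow nodes are $o,u_0,\dots,u_{m+1},u_S$, the backward-flow nodes
are $v_0,v_1$, and the depot is the arc $(v_0,o)$. The $m+5=N$ pipes are listed
in Table~\ref{tab:pipes}. They are horizontal and have the same resistance
$r=b^{5/2}$. The numbers $\alpha_0,\dots,\alpha_{m+1}=O(1)$ will be fixed
in~\eqref{eq:alpha}.

\begin{table}[ht]
\centering
\caption{The pipes of the network.}\label{tab:pipes}
\begin{tabular}{llll}
\toprule
Pipe & Arc & Conductance & Flow bounds\\
\midrule
Ring pipe $i=1,\dots,m+1$ & $(u_{i-1},u_i)$ & $b(1+\alpha_ib)/f(s_0)$ & $[-m,m]$\\
Left feeder & $(o,u_0)$ & $b^{-3/4}$ & $[0,3\Lambda]$\\
Right feeder & $(o,u_{m+1})$ & $b^{-3/4}$ & $[0,3\Lambda]$\\
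Service pipe $S$ & $(u_{m+1},u_S)$ & $\Lambda\kappa_0$ & $[0,3\Lambda]$\\
Return pipe & $(v_1,v_0)$ & $b$ & $[m,m]$\\
\bottomrule
\end{tabular}
\end{table}

We denote the ring flows by~$q_i$ and also impose the bounds $q_1\ge0$ and
$q_{m+1}\le0$. There are $m$ small consumers $(u_i,v_1)$, $i=1,\dots,m$, each
with demand~$\theta$. The two large consumers $(u_0,v_0)$ and $(u_S,v_0)$ have
the demands $\theta(\Lambda+m-2\alpha_0b)$ and $\Lambda(z_0-\ebf)$,
respectively. All consumers have $\eff=0.35$. The remaining bounds are chosen so
wide that they exclude no further flows or energies. All pipes are cooling,
because $r\bar q^{\,3}=O(b^{5/2})$ for the ring and return pipes and
$r\bar q^{\,3}=O(b^{-1/2})$ for the other three.

\begin{definition}
Let $0\le j\le m-1$. The network is in \emph{configuration~$j$} if $S$ and the
ring pipes $1,\dots,j$ have level~$2$, all other pipes have level~$3$, and the
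grid of~$S$ has $n_S\ge b^{-5/4}$ cells. The other grids are arbitrary.
\end{definition}

\subsection{Feasible Points}

We fix a configuration~$j$. A \emph{relaxed point} is a vector of flows and
energies that satisfies all constraints not involving pressures. Let $Q_L$ and
$Q_R$ be the flows in the feeders. The pipes form a single loop, and the depot
can supply the required pressure. Hence, a relaxed point extends to a feasible
point if and only if the pressure drops around the loop add up to zero, i.e., if
and only if
\[
  R:=\frac{Q_L^2-Q_R^2+\sum_{i=1}^{m+1}q_i|q_i|}{2(Q_L+Q_R)}
\]
vanishes. We denote the energies at $o$, $u_i$, and $u_S$ by $s$, $e_i$,
and~$z$, and the flows of the small consumers by~$d_i$. The heat loss~$h_i$ of a
ring pipe $i\le j$ is $|q_i|$ times its energy drop. By~\eqref{eq:scheme}, it
equals the conductance times the mean of~$f$ over the cell midpoints. We set
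$H=h_1+\dots+h_j$, so that $0\le H=O(b)$.

\begin{lemma}\label{lem:relaxed}
Every relaxed point satisfies
\[
  s=s_0+H/m,\qquad e_i=s_0+O(b),\qquad d_i=1+O(b),\qquad z=z_0+O(b) .
\]
The flows in the feeders and in~$S$ are $\Lambda(1+O(b))$, and
\begin{equation}\label{eq:R}
  R=q_1-\frac Hb-\alpha_0b-\frac{G_2H^2}{2mG_1b}-\frac H{2\theta}
  +\frac{bG_1}{8m}\sum_{i=1}^{m+1}q_i|q_i|+O(b^{3/2}) .
\end{equation}
\end{lemma}

\begin{proof}
The feeders are lossless and $q_1\ge0\ge q_{m+1}$, so $e_0=e_{m+1}=s$. The flows
$q_{i+1}=q_i-d_i$ decrease in~$i$. Water thus moves from both ends towards the
interior, and $e_i\le s$ for all~$i$. The energy balance of the nodes
$u_1,\dots,u_m$ and the demand equations give
\begin{equation}\label{eq:balance}
  \sum_{i=1}^md_i(s-e_i)=H,\qquad (s-\ebf)\sum_{i=1}^md_i=m\theta+H .
\end{equation}
The return pipe enforces $\sum_id_i=m$, which yields $s=s_0+H/m$. Since
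$d_i\ge\theta/(0.5-\ebf)$, the first equation gives $e_i=s_0+O(b)$, and
$d_i=1+O(b)$ follows.

The flow in~$S$ is $\Lambda W$ with $W=(z_0-\ebf)/(z-\ebf)$, so this pipe has
$\kappa=\kappa_0/W$. By~\eqref{eq:scheme}, $\kappa$ is a midpoint sum for
$\int_z^s\mathrm de/f(e)$ with cells of length $O(1/n_S)$. Thus, \eqref{eq:Z}
holds up to $O(n_S^{-2})$, and $z=Z(s)+O(b^{5/2})$. In particular,
$z=z_0+O(b)$ and $W=1+O(b)$. Mass conservation gives
\[
  Q_L=\frac{\theta(\Lambda+m-2\alpha_0b)}{s-\ebf}+q_1,\qquad
  Q_R=\Lambda W+m-q_1 .
\]
Both flows are $\Lambda(1+O(b))$, and
\[
  \frac{Q_L-Q_R}2
  =q_1-\frac\Lambda2G(s)-\alpha_0b-\frac H{2\theta}+O(b^{3/2}) .
\]
Taylor's formula at~$s_0$ shows that
$\Lambda G(s)/2=H/b+G_2H^2/(2mG_1b)+O(b^2)$. Together with
$1/(4\Lambda)=bG_1/(8m)$, this proves~\eqref{eq:R}.
\end{proof}

To leading order, $R=0$ means $q_1=H/b$. In other words, the flow that enters
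from the left counts the ring pipes at level~2. The next order determines the
flow in the stagnant pipe.

\begin{lemma}\label{lem:second}
There are numbers $c_0,\dots,c_{m-1}=O(1)$, depending only on $m$ and~$\eps$,
such that every relaxed point in configuration~$j$ with $t:=q_{j+1}=O(b)$
satisfies
\[
  R=t-b\,(\alpha_0+\dots+\alpha_j-c_j)+O(b^{3/2}) .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:relaxed}, we have $q_i=j+1-i+O(b)$ for all~$i$. A ring pipe
$i\le j$ with $n$ cells therefore has the energy drop $b(1+O(b))/(n(j+1-i))$ in
every cell. It follows that
\[
  e_i=s_0+b\sigma_{ij}+O(b^2),\qquad
  \sigma_{ij}=\frac jm-\sum_{l=1}^i\frac1{j+1-l},\qquad 0\le i\le j .
\]
This remains true if $t<0$, since the additional inflow at~$u_j$ is $O(b)$ and
has the energy $s_0+O(b)$. For $1\le i\le j$, we obtain
\[
  d_i=1-\frac{b\sigma_{ij}}\theta+O(b^2),\qquad
  \frac{h_i}b=1+\alpha_ib
  +b\,\frac{f'(s_0)}{2f(s_0)}(\sigma_{i-1,j}+\sigma_{ij})+O(b^2) .
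\]
Inserting this and $q_1=t+d_1+\dots+d_j$ into~\eqref{eq:R} proves the claim with
\begin{align*}
  c_j={}&-\sum_{i=1}^j\Bigl(\frac{\sigma_{ij}}\theta
  +\frac{f'(s_0)}{2f(s_0)}(\sigma_{i-1,j}+\sigma_{ij})\Bigr)
  -\frac{G_2j^2}{2mG_1}-\frac j{2\theta}\\
  &+\frac{G_1}{8m}\sum_{i=1}^{m+1}(j+1-i)\,|j+1-i| .\qedhere
\end{align*}
\end{proof}

We now complete the construction by choosing the $\alpha_i$ so that
\begin{equation}\label{eq:alpha}
  \alpha_0+\dots+\alpha_j=c_j+10\quad(0\le j\le m-1),\qquad
  \alpha_m=\alpha_{m+1}=0 .
\end{equation}
Lemma~\ref{lem:second} then gives $R=t-10b+O(b^{3/2})$ in every configuration.

\begin{lemma}\label{lem:feasible}
In configuration~$j$, the problem (NLP) is feasible, and every feasible point
satisfies
\[
  q_{j+1}=10b+O(b^{3/2}),\qquad q_i=j+1-i+O(b)\quad(1\le i\le m+1) .
\]
\end{lemma}

\begin{proof}
At a feasible point, \eqref{eq:R} gives $q_1=H/b+O(b)$. A ring pipe $i\le j$
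with $|q_i|\ge1/3$ has grid values $s_0+O(b)$ and, thus, $h_i=b(1+O(b))$.
Consecutive flows differ by $1+O(b)$, so at most one pipe $i\le j$ has
$|q_i|<1/3$. By the range constraint and $f(0.2)/f(0.4)>0.458$, such a pipe
still has $h_i\ge0.45b$. Hence, $q_1\ge j-0.55+O(b)$, and $q_i>1/3$ for all
$i\le j$. The exceptional pipe therefore does not exist, and $q_1=j+O(b)$. This
gives the formula for the~$q_i$, and Lemma~\ref{lem:second} gives the one
for~$q_{j+1}$.

To prove existence, consider the box
\[
  s\in[0.39,0.41],\qquad z,e_1,\dots,e_m\in[0.37,0.41],\qquad t\in[0,20b] .
\]
For a point of this box, we compute the consumer flows from the demand
equations, so that $d_i\ge0.9$. We set $q_{j+1}=t$ and obtain the other flows,
and thus~$R$, from mass conservation. The ring pipes $1,\dots,j$ have flows of
at least~$0.9$, and the pipes $j+2,\dots,m+1$ have negative flows. We propagate
the energy~$s$ from~$o$ along these flows by~\eqref{eq:scheme} and the mixing
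rule. This gives new energies $z',e_1',\dots,e_m'$ and a heat loss $H=O(b)$.
Finally, let $s'=s_0+H/m$ and let $t'$ be the projection of $t-R$ onto
$[0,20b]$.

The resulting map is continuous. It maps the box into itself, because the energy
drops are $O(b)$ in the ring and at most $123\kappa_0/W<0.01$ in~$S$. By
Brouwer's theorem, it has a fixed point. There, \eqref{eq:balance} holds, and
$s=s_0+H/m$ implies $\sum_id_i=m$. The other bounds hold as well, so we have
found a relaxed point. By Lemma~\ref{lem:second}, $t=0$ would give $R<0$ and
$t=20b$ would give $R>0$. Both contradict $t'=t$. Hence, $0<t<20b$, and $t'=t$
implies $R=0$.
\end{proof}

\subsection{Nontermination}

We first evaluate the estimators.

\begin{lemma}\label{lem:estimators}
Every feasible point in configuration~$j$ has the following properties.
\begin{enumerate}
\item[(a)] Ring pipe $j+1$ satisfies $\etam(3)-\etam(2)\ge0.07$. All other pipes
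satisfy $\etam_a=O(b^{1/4})$.
\item[(b)] The increment of~$S$ is $\eps/2+O(b^{1/2})$. All other increments are
$O(b)$.
\item[(c)] The ring pipes $1,\dots,j$ satisfy $\etad_a=O(b^3)$ and
$\etam_a\ge b^{5/2}/100$.
\item[(d)] We have $\etad_S=O(b^{5/2})$, $\etam_S\ge b^{1/2}/400$, and
$n_S^{-2}=O(\etad_S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Ring pipe $j+1$ has $e^0=0.4+O(b)$, $F=O(b^{9/2})$, and
$\kappa=0.1/f(0.4)+O(b^{1/2})$. By~\eqref{eq:invariant}, its level-2 sequence
stays below~$e^0$. It thus stays above $e^0-\kappa f(e^0)=0.3+O(b^{1/2})$, and
\[
  e^0-E_2(n)\ge0.1\,\frac{f(0.3)}{f(0.4)}+O(b^{1/2})\ge0.072 .
\]
The other ring pipes and the return pipe have $|q|\ge1/2$, $\kappa=O(b)$, and
$b^{5/2}/4\le F=O(b^{5/2})$. The feeders have $\kappa=O(b^{1/4})$ and
$F=O(b^{1/2})$. The service pipe has the energy drop $s-z=\eps/2+O(b)$. Since
$\Lambda\ge1/(2b)$, it also satisfies $b^{1/2}/16\le F=O(b^{1/2})$, and we have
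$\eps/400\le\kappa\le1$. Pipes at level~3 have increment zero. All claims now
follow from Lemma~\ref{lem:pipe}.
\end{proof}

With these preparations, we can prove the lower bound.

\begin{theorem}[Cycling]\label{thm:lower}
There is an absolute constant~$C$ with the following property. Let $N\ge7$,
$0<\eps\le\bar\eps<0.07/N$, $0<\delta\le1/2$, and $b=(\eps\delta)^C$. The network
of Section~\ref{sec:construction} has $N$ cooling pipes and one loop, and its
conductances, resistances, and demands lie in $[b^3,b^{-3}]$. Start the
algorithm in configuration~$0$ with arbitrary $\TR$, $\TU$, $\tau$ and with
\[
  \mu\le N-6,\qquad \delta\le\TD\le1-\delta,\qquad \TC\le1-\delta .
\]
Then every (NLP) is feasible. Whichever feasible points are returned, the model
levels repeat in every round and the algorithm does not terminate. At every
iterate, one pipe has $\etam_a\ge0.07$ and all pipes have
$\etad_a\le\delta\etam_a$. The same holds if the grids are kept fixed.
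\end{theorem}

\begin{proof}
The claims on the network follow from its construction. For sufficiently
large~$C$, Lemma~\ref{lem:estimators} gives the two claims on the estimators in
every configuration. In particular, $\bar\eta\ge0.07/N>\bar\eps$, so the
algorithm does not stop in any configuration. It remains to follow its steps.

Consider an inner step in configuration $j\le m-2$. By
Lemma~\ref{lem:estimators}(a), ring pipe $j+1$ is the only up-candidate, and its
new level is~2. Refinement preserves $n_S\ge b^{-5/4}$. Thus, the step leads to
configuration $j+1$.

Now consider an outer step in any configuration. By
Lemma~\ref{lem:estimators}(b), all pipes are down-candidates. A set of pipes has
the total increment $\eps/2+O(b^{1/2})$ if it contains~$S$, and $O(b)$
otherwise. Since $\delta\le\TD\le1-\delta$, the marking inequality holds exactly
for the sets without~$S$. Hence, $\mathcal D$ consists of all pipes except~$S$,
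and the levels of configuration~0 are restored. If $S$ is coarsened, the marking
inequality for~$\mathcal C$ and Lemma~\ref{lem:estimators}(c) give
\[
  \delta\,\etad_S\le(1-\TC)\,\etad_S\le\sum_{a\ne S}\etad_a=O(b^3) .
\]
By Lemma~\ref{lem:estimators}(d), this implies $n_S^{-2}=O(b^3/\delta)$ and,
thus, $n_S/2\ge b^{-5/4}$. In all cases, the step leads to configuration~0.

Since $\mu\le m-1$, every round passes through the configurations
$0,1,\dots,\mu$ and returns to configuration~0.
\end{proof}

\begin{corollary}\label{cor:false}
Theorem~1 and Lemma~3 of~\cite{DMRS} do not hold as stated.
\end{corollary}

\begin{proof}
Take $N=10$, $\eps=\bar\eps=10^{-6}$, $\mu=4$, $\tau=5$, $\TR=0.9$, $\TU=0.4$,
$\TC=0.45$, and $\TD=0.02$. Then \eqref{eq:published} holds, and
Theorem~\ref{thm:lower} applies for every $\delta\le0.02$. The feasible sets are
compact, so we may return global minimizers. By Lemmas~\ref{lem:relaxed}
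and~\ref{lem:feasible}, the range constraint is inactive there. These points are
therefore local minimizers of the problem as it is written in~\cite{DMRS}. With
fixed grids, this contradicts Lemma~3 of~\cite{DMRS}, which asserts termination
of pure model switching under the second inequality in~\eqref{eq:published}.

Theorem~1 of~\cite{DMRS} has two further hypotheses. The first is
$\etad_a\ll\etam_a$, and it holds with an arbitrarily small ratio~$\delta$. The
second is that the multipliers change by a bounded amount when models are
switched. Our analysis does not depend on the objective, so we may charge only
for gas and provide more waste heat than is needed. In every (NLP), we can then
take all multipliers to be zero, except for the constant one of the lower bound
on the gas power.
\end{proof}

With $\TD=0.2$ instead of $0.02$, the above values are those used in the
computations of~\cite{DMRS}. They lead to cycling on the same network with ten
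pipes.

\begin{remark}[Size of the data]
For $\eps=\bar\eps=1/(20N)$ and fixed marking parameters, $1/b$ is polynomial
in~$N$. Exact data are not needed either. Suppose that the conductances,
resistances, and demands are perturbed by relative amounts of at most~$b^3$, and
that the return flow may vary in $[m-b^3,m+b^3]$. This adds $O(b^3)$ to the
formula for~$s$ and $O(b^2)$ to~\eqref{eq:R}, which the remainders absorb. Thus,
a safeguard that is linear in~$N$ is already necessary for one loop and for
coefficients with $O(\log N)$ bits.
\end{remark}

\section{Finite Termination}\label{sec:upper}

\subsection{A Sufficient Safeguard}

An inner step may improve only one pipe, whereas an outer step may worsen both
the model and the grid of almost every pipe. Counting these changes suggests a
safeguard of about~$2N$. For cooling pipes, the factor~2 can be avoided. While a
pipe with a coarse grid has level 1 or~2, every inner step refines some coarse
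grid. We can thus count grid changes on coarse pipes and model changes on fine
pipes. The potential in the next proof interpolates between these two counts.

\begin{theorem}[Finite termination]\label{thm:upper}
Consider a network with $N$ pipes, $N_0$ of which are not cooling. Let
$\bar\eps>\eps$ and suppose that every solve returns a feasible point of (NLP),
including the range constraint. If
\[
  \mu\ge N+N_0+2,
\]
then the algorithm terminates for all initializations and all marking
parameters. The number of rounds is at most
$C'\log(2+1/(\bar\eps-\eps))$, where $C'$ depends only on the network and
on~$\TR$.
\end{theorem}

\begin{proof}
Recall that pipe~$a$ has $2^{\nu_a}$ cells. By Lemma~\ref{lem:pipe} and
$\kappa\ge k/\bar q$, there is a constant $K\ge1$, depending only on the
network, such that $\etad_a\le K4^{-\nu_a}$ for all pipes and
$\etad_a\ge K^{-1}4^{-\nu_a}$ for all cooling pipes at level 1 or~2. Let $\nu^*$
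and~$\gamma$ be the smallest positive integers with
\[
  K4^{-\nu^*}\le\TR(\bar\eps-\eps),\qquad 4^\gamma\ge NK^2/\TR,
\]
and let $M=14N\gamma$. Let $w$ be equal to~1 on $[0,\nu^*]$, equal to~0 on
$[\nu^*+M,\infty)$, and affine in between. We set $\psi_a=1-w$ for cooling pipes
and $\psi_a=1$ otherwise, and we define
\[
  \Phi=\sum_a\Bigl(\sum_{\nu=0}^{\nu_a-1}w(\nu)
  +\psi_a(\nu_a)\,(3-\ell_a)\Bigr) .
\]
Then $0\le\Phi\le N(\nu^*+M+2)$. Neither a refinement nor an up-switch
decreases~$\Phi$.

We first consider an inner step, in which we carry out the refinements before
the up-switches. Let $\omega$ be the maximum of $w(\nu_a)$ over the cooling
pipes at level 1 or~2 before the step, with $\omega=0$ if there is no such pipe.
Let $\omega'$ be the same quantity after the step. We claim that $\Phi$
increases by at least
\begin{equation}\label{eq:gain}
  1+\omega-\omega'-\gamma/M .
\end{equation}
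If $\sum_a\etad_a>0$, then $\mathcal R$ contains a pipe~$a^*$ with
$\etad_{a^*}\ge(\TR/N)\sum_a\etad_a$. Its refinement increases~$\Phi$ by at
least $w(\nu_{a^*})$.

Suppose that no pipe is switched up. Then all $\etam_a\le\eps$. Since the
algorithm has not stopped, we have $\sum_a\etad_a>N(\bar\eps-\eps)$. Hence,
$\nu_{a^*}<\nu^*$, and $\Phi$ increases by at least~1. As
$\omega'\ge\omega-1/M$, this proves~\eqref{eq:gain}.

Suppose now that some pipe is switched up. This increases~$\Phi$ by at least
$1-\omega'$, so it suffices to show that the refinements contribute at least
$\omega-\gamma/M$. This is clear for $\omega=0$. Otherwise, let the maximum
$\omega$ be attained at pipe~$a$. Then
\[
  K4^{-\nu_{a^*}}\ge\etad_{a^*}\ge\frac{\TR}N\,\etad_a
  \ge\frac{\TR}{NK}\,4^{-\nu_a} .
\]
Thus, $\nu_{a^*}\le\nu_a+\gamma$ and $w(\nu_{a^*})\ge\omega-\gamma/M$. This
proves~\eqref{eq:gain} in both cases. By telescoping, the inner steps of one
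round increase~$\Phi$ by at least $\mu(1-\gamma/M)-1$.

Next, we consider an outer step, in which we carry out the down-switches first.
For a cooling pipe, switching down costs at most $1-w(\nu_a)$, and coarsening
costs at most $w(\nu_a-1)+2/M\le w(\nu_a)+3/M$. For any other pipe, the total
cost is at most~2. Hence, $\Phi$ decreases by at most $N+N_0+3N/M$.

Since $N+N_0+2\le4N$, a complete round increases~$\Phi$ by at least
\[
  (N+N_0+2)\Bigl(1-\frac\gamma M\Bigr)-1-N-N_0-\frac{3N}M
  \ge1-\frac{4N\gamma+3N}M\ge\frac12 .
\]
There are thus at most $2N(\nu^*+M+2)$ complete rounds.
\end{proof}

The stopping tolerance does not influence the steps. For the original choice
$\bar\eps=\eps$, the theorem therefore shows, under its other assumptions, that
a run either terminates or satisfies $\liminf\bar\eta=\eps$. Combining
Theorems~\ref{thm:lower} and~\ref{thm:upper} gives the threshold.

\begin{corollary}
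Let $N\ge7$ and $0<\eps<\bar\eps<0.07/N$, and fix arbitrary marking parameters.
Let $\mu^*$ be the smallest integer such that, for all $\mu\ge\mu^*$, every run
with feasible iterates on every network with $N$ cooling pipes terminates. Then
\[
  N-5\le\mu^*\le N+2 .
\]
\end{corollary}

\subsection{Is the Range Constraint Needed?}\label{sec:range}

The implicit midpoint rule is not L-stable~\cite{HW}. For very slow flows, its
grid values oscillate around the energy level of the soil and are hardly damped.
Without the range constraint, this classical effect defeats every safeguard.

\begin{proposition}
Suppose that the range constraint is omitted and that $\bar\eps\le0.1$. There is
a network with one pipe, leading to a consumer with zero demand, that has the
following property. For all parameters, all sufficiently fine initial grids, and
initial level $1$ or~$2$, there is a nonterminating run whose iterates are local
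minimizers.
\end{proposition}

\begin{proof}
Fix the supply energy to $0.4$ by the nodal bounds and attach an ordinary
consumer to the supply node. Let the pipe lead from this node to a consumer with
$P=0$ and $\eff=\ebf=0.25$. Both consumers return their water directly to the
depot. A small flow $q>0$ in the pipe is feasible if $E_\ell(n)=0.25$.

Let $e_W\approx0.0138$ be the positive zero of~$f$, let $\ell\le2$, and put
$q=kt/n^2$ with $t\in[1,100]$. All limits below are taken for $n\to\infty$ and
are uniform in~$t$. We have $e^*\to e_W$. We apply~\eqref{eq:recursion} with
$p\in\{n,n/2\}$ to the grid values and the constant sequence~$e^*$. Here,
$\beta_l\to\infty$, and the cell midpoints differ from~$e^*$ by
$\Delta_{l-1}/(1+\beta_l)\to0$. Hence, $\beta_l=(1+o(1))\,n^2f'(e_W)/(2pt)$.
Since $p$ is even, we obtain
\[
  E_\ell(n)-e_W\to(0.4-e_W)\,x^4,\qquad
  E_\ell(n/2)-e_W\to(0.4-e_W)\,x,
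\]
where $x=\exp(-t/f'(e_W))$. For large~$n$, the intermediate value theorem gives
a value of~$t$ with $E_\ell(n)=0.25$. For these values,
$x^4\to(0.25-e_W)/(0.4-e_W)\approx0.612$, and the limit of $\etad$ is
approximately $0.105>0.1$.

The outlet value is a nonconstant analytic function of $q>0$, and the chosen
roots of~\eqref{eq:scheme} are simple. Thus, these flows and energies are
isolated among the feasible ones. Choosing optimal pressures and powers gives a
local minimizer. The pipe carries the whole discretization error, so it is never
coarsened. At level~2, its increment is positive, so it never reaches level~3.
Hence, such a minimizer can be returned in every step.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that the safeguard of the adaptive method in~\cite{DMRS} has to
grow linearly with the number of pipes in the worst case. Under the range
constraint, for cooling pipes and tolerances $\eps<\bar\eps<0.07/N$, the
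threshold lies between $N-5$ and $N+2$. It depends on the marking parameters
only within this interval. The obstruction is that every new solve can move the
region of slow flow, which the estimators of the previous solution do not see.

Our example is a worst-case construction and does not affect the numerical
results of~\cite{DMRS}. Its demands differ by large, although polynomial,
factors, and its return part is not a mirror image of its supply part. We do not
know how small the safeguard can be for mirrored networks or for trees. It is
also open whether the term~$N_0$ in Theorem~\ref{thm:upper} is necessary.

\end{document}
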